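# Limits of Content-Style Identification via Differential Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired multi-domain data are commonly described by a generator that mixes a shared content variable with a domain-dependent style variable. Timilsina et al. (2026) showed that once content is recovered exactly, style is recovered by making the content and style blocks of the generator's Jacobian orthogonal. They call this condition content-style differential independence (CSDI). We determine what remains of the guarantee when content is recovered only to within $\eta$. For encoders bounded in $C^\beta$, $\beta>1$, the worst-case style error has order
$$\eta^{\min\{2-2/\beta,\ \beta/(\beta+1)\}}.$$
The exponent is optimal, changes form at $\beta=\sqrt2$, and tends to zero as $\beta\to1$. Among $C^1$ generators, which their theory admits, identifiability fails for every smooth model with finitely many linearly independent domains. Any smooth content-dependent distortion of style is approximated by solutions that match all domains exactly, satisfy CSDI at every point, and recover content to arbitrary accuracy. Under any positive angular tolerance, these solutions can be taken $C^\infty$.

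## 1. Introduction

Content-style models explain data from several domains through two latent blocks. Content, such as the pose of an animal, has the same distribution in every domain. Style, such as its breed, does not. Domain translation and counterfactual generation recombine the content of one sample with the style of another. They are reliable only if a learned style code keeps its meaning when the content changes.

### 1.1 Existing Approaches and Challenges

Identifiability results for unpaired domains add a structural condition to distribution matching. Examples are statistical independence (Kong et al., 2022; Xie et al., 2023; Shrestha & Fu, 2025) and Jacobian sparsity (Yan et al., 2023). Timilsina et al. (2026) replaced both by CSDI, which permits dependent latents and dense Jacobians.

Their argument has two steps. A domain variability assumption identifies content exactly. The resulting identity is then differentiated, and orthogonality identifies style. They also prove that the second step tolerates a true generator that is only nearly orthogonal.

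The second step needs the content error to be exactly zero. However, the variability assumption cannot hold for finitely many domains with continuous densities (Remark 2.2). It is best read as an idealization of domains that pin content down very accurately. We therefore ask: *if content is nearly identified, how well does differential independence identify style?*

### 1.2 Contributions

*(i) Non-Identifiability for Every Model.* Take any smooth generator and finitely many smooth, linearly independent domains, in any dimensions. We construct exact $C^1$ solutions of the CSDI learning problem with arbitrarily small content error and arbitrarily entangled style (Theorem 3.3 and Corollary 3.4). The proof adapts Nash–Kuiper corrugations. Its main new step corrugates while preserving the content distribution exactly in all domains at once.

*(ii) The Optimal Stability Exponent.* A bound on the $C^\beta$ norm of the encoder restores stability for every $\beta>1$. With content error $\eta$ and angular tolerance $\xi$, the worst-case style error has order $\xi+\eta^{\min\{2-2/\beta,\ \beta/(\beta+1)\}}$ (Theorem 3.5). This extends the robustness analysis of Timilsina et al. to inexact content and inexact learners. Explicit real-analytic solutions show that the rate cannot be improved.

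## 2. Background

### 2.1 Multi-Domain Content-Style Model

Let $\mathcal C\subseteq\mathbb R^{d_C}$ and $\mathcal S\subseteq\mathbb R^{d_S}$ be connected open sets, with $d_C,d_S\ge1$. Put $\mathcal Z=\mathcal C\times\mathcal S$ and $m=d_C+d_S$. Domain $n\in[N]$ produces
$$x^{(n)}=g(z^{(n)}),\qquad z^{(n)}=(c,s^{(n)})\sim p_n,$$
where $g:\mathcal Z\to\mathbb R^d$ is a $C^1$ embedding. The densities $p_n$ have a common content marginal $p_c$. Content and style may be dependent.

We write $|\cdot|$ for the Euclidean and operator norms, and "smooth" means $C^\infty$. For a positive definite $m\times m$ matrix $G$, split into content and style blocks, define
$$\kappa(G)=\big|G_{CC}^{-1/2}\,G_{CS}\,G_{SS}^{-1/2}\big|.$$
When $G=Dg^\top Dg$, this is the cosine of the smallest principal angle between the ranges of $D_cg$ and $D_sg$. For $\xi\in[0,\pi/2)$, call $g$ **$\xi$-CSDI** if $\kappa(Dg^\top Dg)\le\sin\xi$ everywhere. This is Assumption 3.5 of Timilsina et al., and $\xi=0$ gives CSDI.

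### 2.2 Content-Style Identifiability

The CSDI learning problem asks for an invertible CSDI generator $\widehat g$ and variables $\widehat c,\widehat s^{(1)},\dots,\widehat s^{(N)}$ such that $\widehat g(\widehat c,\widehat s^{(n)})$ has the law of $x^{(n)}$ for each $n$. We describe solutions through their encoders, written in the true latent coordinates.

**Definition 2.1.** A *$\xi$-solution* is a $C^1$ diffeomorphism $F=(u,v)$ from $\mathcal Z$ onto an open subset of $\mathbb R^{d_C}\times\mathbb R^{d_S}$ such that

1. the law of $u(z^{(n)})$ does not depend on $n$;
2. $\widehat g=g\circ F^{-1}$ is $\xi$-CSDI.

A $0$-solution solves the learning problem exactly. To see this, draw $\widehat c$ from the common law, and draw $\widehat s^{(n)}$ from the law of $v(z^{(n)})$ given $u(z^{(n)})=\widehat c$. All solutions constructed below map $\mathcal Z$ onto itself.

Theorem 3.4 of Timilsina et al. concludes that $u$ depends only on $c$ and $v$ only on $s$. It assumes CSDI and *domain variability*: a set with the same positive probability in all domains must have the form $\mathcal B\times\mathcal S$. Their Theorem 3.6 uses the same content step. It bounds $|D_cv|$ by a multiple of $\sin\xi$ when $g$ is $\xi$-CSDI and $\widehat g$ is exactly CSDI.

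**Remark 2.2.** Domain variability fails for finitely many continuous densities, even if null sets are ignored. By Lyapunov's theorem (1940), every measurable set has a subset carrying half of its mass under each of finitely many atomless probability measures. Take a closed box $R\subset\{p_1>0\}$ with nonempty interior. Choose such halves $A\subset R$ and $A'\subset\mathcal Z\setminus R$. Then $A\cup A'$ and $(R\setminus A)\cup A'$ have probability $1/2$ in every domain. Their symmetric difference is $R$, so they cannot both have the form $\mathcal B\times\mathcal S$ up to null sets.

Our examples thus do not contradict the theorems proved under that assumption. The remark itself says nothing about orthogonal generators or about the size of the style error, which are our subject.

## 3. Main Results

### 3.1 Orthogonal but Entangled Solutions

The basic mechanism can be written in closed form.

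**Example 3.1.** Let $\mathcal Z=\mathbb R^m$ and $g(z)=Uz$, where $U$ has orthonormal columns. Suppose that for some $\Omega>0$,
$$\mathbb E\big[\exp(\mathrm i\omega s^{(n)}_1)\mid c\big]=0\qquad\text{for all }|\omega|\ge\Omega\text{ and all }n.\tag{1}$$
Any family of domains can be made to satisfy (1) by an arbitrarily small change in total variation: convolve in $s_1$ with a narrow Fejér kernel.

For $a\in(0,1)$ and $\lambda\ge\Omega$, set
$$f_1(t)=t+\frac a\lambda\sin\lambda t,\qquad f_2(t)=\int_0^t\frac{dt'}{1+a\cos\lambda t'},$$
$$u_1=\tfrac12\big(c_1-s_1+f_1(c_1+s_1)\big),\qquad v_1=\tfrac12\big(s_1-c_1+f_2(c_1+s_1)\big).$$
Leave the other coordinates unchanged. This map is a $0$-solution:

- *Invertibility.* The sum $u_1+v_1$ is a function of $c_1+s_1$ with derivative at least $1$. It determines $c_1+s_1$, and then $u_1$ determines $c_1-s_1$.
- *Orthogonality.* We have $\nabla u_1\cdot\nabla v_1=\frac12(f_1'f_2'-1)=0$. So $DF\,DF^\top$ is block diagonal, and so is its inverse $D\widehat g^\top D\widehat g$.
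- *Matching.* By (1), the phase $\lambda s_1\bmod2\pi$ is uniform given $c$ in every domain. The learned content $u$ depends only on $c$ and this phase.

The mean of $f_2'$ is $(1-a^2)^{-1/2}$. Writing it as $1+2\tau$, we obtain
$$u_1=c_1+\frac a{2\lambda}\sin\lambda(c_1+s_1),\qquad v_1=s_1+\tau(c_1+s_1)+\frac a{\lambda}R\big(a,\lambda(c_1+s_1)\big),\tag{2}$$
where $R$ is smooth for $|a|<1$ and $2\pi$-periodic in its second argument.

As $\lambda\to\infty$, the content error tends to zero, while the learned style retains the term $\tau c_1$. The coefficient $\tau$ can be any positive number. The condition number of $DF$ is bounded independently of $\lambda$.

### 3.2 Non-Identifiability Result

The phenomenon does not depend on linearity or on (1).

**Assumption 3.2 (Smooth, Linearly Independent Domains).** The densities $p_n$ are smooth. For every $c\in\mathcal C$, the functions $p_1(c,\cdot),\dots,p_N(c,\cdot)$ are linearly independent.

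For instance, let $p_c$ be smooth and positive. Let the styles be conditionally Gaussian, with smooth parameters that are pairwise distinct at each $c$. Then the assumption holds, however large $N$ is.

**Theorem 3.3 (Density of Differentially Independent Solutions).** *Let $g$ be any smooth embedding, and let Assumption 3.2 hold. For every $\eta>0$ and $\xi\in[0,\pi/2)$ there is a diffeomorphism $\Phi$ of $\mathcal Z$ such that:*

*(a) $|\Phi(z)-z|\le\eta$ for all $z$;*

*(b) $g\circ\Phi$ is $\xi$-CSDI;*

*(c) the content block of $\Phi^{-1}(z^{(n)})$ has law exactly $p_c$, for every $n$.*

*The diffeomorphism is $C^1$ if $\xi=0$ and smooth if $\xi>0$. On any prescribed compact set $K$, the matrices $D\Phi$ and $(D\Phi)^{-1}$ can be bounded by a constant depending only on $g$ and $K$.*

Appendix A contains the proof. The generator $g$ need not be close to CSDI, so the theorem can be applied to a deliberately entangled description of the data.

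**Corollary 3.4 (Style Is Arbitrary).** *In the same setting, let $\delta:\mathcal Z\to\mathcal S$ be any smooth map such that each $\delta(c,\cdot)$ is a diffeomorphism of $\mathcal S$. For every $\eta>0$ there is a $0$-solution with*
$$|u(c,s)-c|\le\eta,\qquad|v(c,s)-\delta(c,s)|\le\eta\qquad\text{on all of }\mathcal Z.$$
*For every $\xi>0$ there is a smooth $\xi$-solution with the same bounds.*

*Proof.* Let $\Delta(c,s)=(c,\delta(c,s))$. Pushing the densities forward by $\Delta$ preserves their content marginal and their linear independence at each $c$. Apply Theorem 3.3 to these densities and the generator $g\circ\Delta^{-1}$, and take $F=\Phi^{-1}\circ\Delta$. ∎

For example, take $\mathcal S=\mathbb R^{d_S}$ and $\delta(c,s)=s+Ac$. Combine the learned content of $g(c,s)$ with the learned style of $g(c',s')$. The intended output is $g(c,s')$. As $\eta\to0$, the actual output tends to $g(c,\,s'+A(c'-c))$, where the matrix $A$ is arbitrary.

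### 3.3 Impact of Inexact Content

These solutions oscillate rapidly, which suggests bounding a higher norm of the encoder. We now determine exactly how much such a bound helps.

Let $Q=[0,1]^m$ and $Q^+=[-1,2]^m$, and assume $Q^+\subset\mathcal Z$ after rescaling. Measure the style error by
$$\operatorname{Leak}(v)=\sup\big\{|v(c,s)-v(c',s)|:\ (c,s),(c',s)\in Q\big\}.$$
Up to a factor of two, this is the uniform distance on $Q$ from $v$ to the functions of style alone. Consider encoders satisfying
$$\sup_{Q^+}|u-c|\le\eta,\qquad\|F-\mathrm{id}\|_{C^\beta(Q^+)}\le M.\tag{3}$$
Here $C^\beta$ is the usual Hölder class. Separate reparametrizations of $u$ and $v$ preserve Definition 2.1 and may be applied before imposing (3).

**Theorem 3.5 (Optimal Stability Exponent).** *Let $\beta>1$ and $M>0$, and put*
$$\vartheta(\beta)=\min\Big\{2-\frac2\beta,\ \frac\beta{\beta+1}\Big\}=\begin{cases}2-2/\beta,&\beta\le\sqrt2,\\ \beta/(\beta+1),&\beta\ge\sqrt2.\end{cases}$$

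*(a) Let $g\in C^\beta$ be $\xi$-CSDI and let $0<\eta\le1$. Every $\xi$-solution satisfying (3) obeys*
$$\operatorname{Leak}(v)\le C\big(\xi+\eta^{\vartheta(\beta)}\big).$$
*The constant depends only on $m,\beta,M$, an upper bound on $\|g\|_{C^\beta(Q^+)}$, and a positive lower bound on the singular values of $Dg$ on $Q^+$.*

*(b) In the setting of Example 3.1 there are $C,\eta_0>0$ with the following property. For all $0<\eta\le\eta_0$ and $\xi\in[0,\pi/2)$, some real-analytic $\xi$-solution satisfies (3) and*
$$\operatorname{Leak}(v)\ge C^{-1}\big(\xi+\eta^{\vartheta(\beta)}\big).$$

Appendix B contains the proof.

**Remark 3.6.** Combining the pointwise argument of Timilsina et al. with interpolation gives only the exponent $1-1/\beta$. This is smaller than $\vartheta(\beta)$ for every $\beta>1$. The improvement comes from cancellation along content directions.

Two different effects limit that cancellation. For $\beta<\sqrt2$, oscillations of the learned content and style resonate and produce a steady drift, as in (2). For $\beta>\sqrt2$, the worst content error oscillates in style alone and tilts the level sets of $v$.

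## 4. Related Works

**Identifiability with Orthogonal Jacobians.** The closest work is Timilsina et al. (2026). Their model, learning problem and angle condition are the ones used here. Orthogonality of individual Jacobian columns is studied by Gresele et al. (2021) and Buchholz et al. (2022). Simon et al. (2026) treat dependent factors, assuming real-analytic generators and further conditions. These last three works concern a single distribution and have no content marginal to match across domains.

**Impossibility and Robustness.** The classical spurious solutions of nonlinear ICA (Hyvärinen & Pajunen, 1999) are not required to have orthogonal Jacobians. Buchholz & Schölkopf (2024) prove robustness for nearly isometric generators. They also point out that identifiability within a uniformly dense function class is fragile. Theorem 3.3 proves a density statement of this kind for CSDI, with approximants that fit the data exactly.

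**Geometric and Analytic Tools.** Smooth orthogonal coordinates exist locally in dimension three (DeTurck & Yang, 1984), but need not exist in higher dimensions (Gauduchon & Moroianu, 2020). Grant & Vickers (2009) obtain local $2+2$ block-diagonal coordinates for analytic metrics.

The corrugations and the staged iteration in Appendix A follow Nash (1954) and Kuiper (1955); see also Conti et al. (2012). The correction of marginals borrows the divergence decomposition that Moser (1965) used for a single volume form. Example 3.1 rests on the gap between arithmetic and harmonic means, familiar from the homogenization of layered media (Marino & Spagnolo, 1969). The upper bound uses mollification in the spirit of Constantin et al. (1994).

## 5. Conclusion

Differential independence converts exact knowledge of content into exact knowledge of style. Among $C^1$ generators this conversion is discontinuous, and no finite family of smooth, linearly independent domains prevents the failure. Under a $C^\beta$ bound it is Hölder continuous, with optimal exponent $\vartheta(\beta)$. A stable version of the CSDI guarantee therefore needs an additional hypothesis, and a quantitative smoothness bound is one that works.

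**Limitations and Future Works.** Our results describe the solution set and do not predict which solution training selects. They do not cover criteria that also force the learned content and style to be statistically independent. For a general $g$, Theorem 3.3 gives either exact orthogonality with $C^1$ regularity or near orthogonality with $C^\infty$ regularity. Exact orthogonality and smoothness are obtained together only in the setting of Example 3.1. Accordingly, $\vartheta(\beta)$ is a worst-case exponent, and particular generators may allow faster rates.

## Appendix A. Proof of Theorem 3.3

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let a bar denote the mean over $\theta\in\mathbb T$. Let $\mathcal P$ be the set of positive definite $m\times m$ matrices. Write $B(G)=G_{CS}$, with rows indexed by content coordinates $i$ and columns by style coordinates $j$. Let $E_{ij}$ be the corresponding matrix unit.

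For an orientation-preserving diffeomorphism $\phi$ of $\mathcal Z$, put
$$\phi^*G=D\phi^\top(G\circ\phi)D\phi,\qquad\phi^*p_n=(p_n\circ\phi)\det D\phi.$$
If $G=Dg^\top Dg$, these are the Gram matrix of $g\circ\phi$ and the density of $\phi^{-1}(z^{(n)})$.

Call a smooth diffeomorphism $\phi$ **admissible for** $p=(p_1,\dots,p_N)$ if it is the identity outside a compact set, and the densities $\phi^*p_n$ satisfy Assumption 3.2 with content marginal $p_c$. If $\phi$ is admissible for $p$ and $\psi$ is admissible for $\phi^*p$, then $\phi\circ\psi$ is admissible for $p$.

We use the following fact. A smooth map $\mathcal Z\to\mathbb R^m$ that has positive Jacobian determinant and is the identity outside a compact set is a diffeomorphism of $\mathcal Z$. Indeed, its extension by the identity is a proper local diffeomorphism of $\mathbb R^m$. It is therefore a covering, hence a bijection, and it fixes the complement of $\mathcal Z$.

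### Step 1 (Changing one content-style inner product)

**Lemma A.1.** *Fix a content index $i$, a style index $j$ and a sign $\sigma$, and let $k=e_i+\sigma e_j$. There is a smooth map $W:\mathcal P\times\mathbb R\times\mathbb T\to\mathbb R^m$ with $\overline W=0$ and $W(G,0,\theta)=0$ such that $P=I+W(G,a,\theta)k^\top$ satisfies*
$$\det P>0,\qquad B(P^\top GP)=B(G)+\sigma a^2E_{ij}.$$

*Proof.* Use the inner product $\langle y,y'\rangle=y^\top G^{-1}y'$, with norm $\|\cdot\|$. Let $l=e_i-\sigma e_j$, and let $(b_1,b_2)$ be the Gram–Schmidt orthonormalization of $(k,l)$. Let $\nu$ be the vector in their span with $\langle\nu,k\rangle=1$ and $\langle\nu,l\rangle=0$. Then $\nu=(b_1+\mu b_2)/\|k\|$, where $\mu$ is a smooth function of $G$.

Consider
$$L(\mu,r)=\frac1{2\pi}\int_0^{2\pi}\sqrt{1+(\mu+r\cos x)^2}\,dx.$$
It is even in $r$, satisfies $\partial_r^2L>0$, and tends to infinity with $|r|$. Hence $L^2-1-\mu^2=r^2S(\mu,r)$ with $S$ smooth and positive, and $r\mapsto r\sqrt S$ is a diffeomorphism of $\mathbb R$. Solve $r\sqrt S=a\|k\|$. The solution $r(G,a)$ is smooth and vanishes at $a=0$.

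Reparametrize the curve $\gamma(x)=x\nu+\|k\|^{-1}r\sin x\;b_2$ by
$$\theta(x)=\frac1L\int_0^x\sqrt{1+(\mu+r\cos x')^2}\,dx'.$$
Its velocity $\omega=d\gamma/d\theta$ is $2\pi$-periodic and satisfies
$$\overline\omega=\nu,\qquad\|\omega\|^2=\frac{L^2}{\|k\|^2}=\|\nu\|^2+a^2,\qquad\langle\omega,k\rangle=\frac{dx}{d\theta}>0.$$
Also $\omega\equiv\nu$ when $a=0$.

Write $\zeta=\omega-\nu=\zeta_1k+\zeta_2l$ and set $W=G^{-1}\zeta$. Then $\det P=1+\langle k,\zeta\rangle=\langle k,\omega\rangle>0$. Since $\zeta_1=\langle\zeta,\nu\rangle$, we have $2\zeta_1+\|\zeta\|^2=\|\omega\|^2-\|\nu\|^2=a^2$. Therefore
$$P^\top GP=G+\zeta k^\top+k\zeta^\top+\|\zeta\|^2kk^\top=G+a^2kk^\top+2\zeta_2\,(e_ie_i^\top-e_je_j^\top).$$
The last term is diagonal, and $B(kk^\top)=\sigma E_{ij}$. ∎

### Step 2 (Preserving all content marginals exactly)

**Lemma A.2.** *Let $p$ satisfy Assumption 3.2, and let $k\in\mathbb R^m$ have a nonzero style entry. Let $w:\mathcal Z\times\mathbb T\to\mathbb R^m$ be smooth, with $\overline w=0$, and vanish for $z$ outside a compact set $K$.*

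*For all large $\lambda$ there is an admissible $\phi_\lambda$, equal to the identity outside a compact set independent of $\lambda$, such that*
$$|\phi_\lambda(z)-z|+\big|D\phi_\lambda(z)-I-w(z,\theta_\lambda(z))k^\top\big|\le C/\lambda$$
*for all $z$ and suitable phases $\theta_\lambda(z)$. On compact subsets of $\mathcal Z\setminus K$, the maps $\phi_\lambda$ converge to the identity with all derivatives.*

*Proof.* Call a family of smooth functions *bounded* if every derivative is bounded on compact sets, uniformly for large $\lambda$. In this proof, $O(1/\lambda)$ denotes $1/\lambda$ times a bounded family.

*Averaging.* Suppose $A(z,\theta)$ is a bounded family, possibly with further parameters, that vanishes for $s$ outside a fixed compact subset of $\mathcal S$. Then
$$\int A(z,\lambda k\cdot z)\,ds=\int\overline A(z)\,ds+O(1/\lambda).\tag{4}$$
To prove this, write $A-\overline A=\partial_\theta A'$ with $\overline{A'}=0$. Choose a style index $j$ with $k_j\ne0$. Integration by parts gives
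$$\int(\partial_\theta A')(z,\lambda k\cdot z)\,ds=-\frac1{\lambda k_j}\int(\partial_{z_j}A')(z,\lambda k\cdot z)\,ds.$$
The new integrand again has mean zero, so repetition gains any power of $1/\lambda$. Each derivative in $c$ or in the parameters costs at most one power. This proves (4).

*Corrugation.* Put $\Gamma(z,\theta)=\int_0^\theta w(z,\theta')\,d\theta'$, which is periodic, and
$$\phi^0(z)=z+\lambda^{-1}\Gamma(z,\lambda k\cdot z).$$
We apply the lemma only when $1+k\cdot w>0$, and **we include this among its hypotheses**. Then $\det D\phi^0>0$ for large $\lambda$, so $\phi^0$ is a diffeomorphism. The densities $q_n=(\phi^0)^*p_n$ have the form
$$q_n(z)=A_n(z,\lambda k\cdot z),\qquad A_n\text{ bounded},\qquad\overline{A_n}=p_n+O(1/\lambda),\tag{5}$$
because $A_n=p_n\,(1+k\cdot w)+O(1/\lambda)$.

Form (5) survives pullback by $\psi=\mathrm{id}+X/\lambda$ whenever $X$ is bounded and has support in a fixed compact set. Indeed, the new function $A_n$ is
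$$A_n\big(\psi(z),\theta+k\cdot X(z)\big)\det D\psi(z).$$

*The error in the marginals.* By (4), the functions $\varepsilon_n(c)=\lambda\int(q_n-p_n)\,ds$ form a bounded family. They have integral zero and are supported in the projection of $K$. Hence
$$\varepsilon_n=\sum_{i=1}^{d_C}\partial_{c_i}V_{n,i},\tag{6}$$
where the $V_{n,i}$ are bounded and supported in a fixed compact set $K_C\subset\mathcal C$. We take $K_C$ to contain the projection of $K$.

Here is the standard construction of (6). For $\varepsilon$ supported in a box, choose one-dimensional bumps $\rho_i$ of integral one, and put
$$\varepsilon^{(i)}=\rho_1(c_1)\cdots\rho_i(c_i)\int\varepsilon\,dc_1\cdots dc_i.$$
Then $\varepsilon^{(0)}=\varepsilon$ and $\varepsilon^{(d_C)}=0$. Take $V_i$ to be the compactly supported primitive of $\varepsilon^{(i-1)}-\varepsilon^{(i)}$ in $c_i$. In general, use a fixed partition of unity and move the integral of each piece to one box along a fixed chain of overlapping boxes. This is possible because $\mathcal C$ is connected. All these operations preserve boundedness.

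*Exact correction.* There is a nonnegative $\chi\in C_c^\infty(\mathcal S)$ for which the matrix
$$\Sigma_{nn'}(c)=\int\chi(s)\,p_n(c,s)\,p_{n'}(c,s)\,ds$$
is positive definite on a compact neighborhood of $K_C$. For a single $c$, this follows from linear independence by exhausting $\mathcal S$. It persists for nearby $c$, and a finite sum of cutoffs covers the neighborhood.

Put $h=\chi\,(p_1,\dots,p_N)$. Fix a content index $i$ and densities $q_n$ of the form (5). For $t\in\mathbb R^N$, define
$$Y_n(c,t)=\int\!\!\int_0^{t\cdot h(c,s)}q_n(c+\lambda^{-1}ye_i,\ s)\,dy\,ds.$$
The inner integral is the value at $\theta=\lambda k\cdot z$ of
$$\int_0^{t\cdot h}A_n(c+\lambda^{-1}ye_i,\ s,\ \theta+yk_i)\,dy.$$
This family is bounded and has mean $(t\cdot h)p_n+O(1/\lambda)$. Thus (4) gives
$$Y(c,t)=\Sigma(c)\,t+O(1/\lambda).$$

By the contraction principle, for large $\lambda$ the equations $Y_n(c,t)=-V_{n,i}(c)$, $n\in[N]$, have a unique solution $t(c)$ in a fixed large ball. Implicit differentiation shows that $t$ is a bounded family. Since $Y(c,0)=0$, it vanishes outside $K_C$, and we extend it by zero.

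Define
$$\psi_i(c,s)=\big(c+\lambda^{-1}(t(c)\cdot h(c,s))\,e_i,\ s\big).$$
This is a diffeomorphism for large $\lambda$. The quantity $\lambda^{-1}Y_n(c,t(c))$ integrates $q_n$ in the $i$th coordinate from $c_i$ to $c_i+\lambda^{-1}t\cdot h$, and then in $s$. Differentiating these limits yields the exact identity
$$\int(\psi_i^*q_n-q_n)\,ds=\lambda^{-1}\partial_{c_i}\big[Y_n(c,t(c))\big]=-\lambda^{-1}\partial_{c_i}V_{n,i}.$$

Perform this correction for $i=1,\dots,d_C$, each time using the current densities, which retain form (5). By (6), the map $\phi_\lambda=\phi^0\circ\psi$, with $\psi=\psi_1\circ\dots\circ\psi_{d_C}$, preserves every content marginal exactly.

The final densities satisfy $\int q_nh_{n'}\,ds=\Sigma_{nn'}+O(1/\lambda)$ by (4). They are therefore linearly independent for $c\in K_C$, and they are unchanged for other $c$. Hence $\phi_\lambda$ is admissible. The remaining claims follow from $\psi=\mathrm{id}+O(1/\lambda)$, with $\theta_\lambda(z)=\lambda k\cdot\psi(z)$. ∎

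### Step 3 (Changing the whole off-diagonal block)

Number the triples $(i,j,\sigma)$ by $t=1,\dots,J$, where $J=2d_Cd_S$. Let $k_t,W_t$ be given by Lemma A.1. For $G\in\mathcal P$, $T\in\mathbb R^{d_C\times d_S}$ and $\theta\in\mathbb T^J$, set $a_t=\sqrt{\max(\sigma T_{ij},0)}$ and
$$P_0=I,\qquad P_t=P_{t-1}\big(I+W_t(P_{t-1}^\top GP_{t-1},a_t,\theta_t)\,k_t^\top\big).$$
The matrix $\mathbf P(G,T,\theta)=P_J$ is invertible and continuous in its arguments. It satisfies
$$\mathbf P(G,0,\theta)=I,\qquad B(\mathbf P^\top G\mathbf P)=B(G)+T.\tag{7}$$
Let $\varrho(z)=\min\{1,\operatorname{dist}(z,\mathbb R^m\setminus\mathcal Z)\}$.

**Lemma A.3.** *Let $G:\mathcal Z\to\mathcal P$ be smooth, and let $p$ satisfy Assumption 3.2. Let $T$ be continuous with compact support, and let $K'$ be compact and disjoint from $\operatorname{supp}T$. For every $\epsilon>0$ and $r\in\mathbb N$ there is an admissible $\phi$ with*
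$$|\phi-\mathrm{id}|\le\epsilon\varrho,\qquad\|\phi-\mathrm{id}\|_{C^r(K')}\le\epsilon,$$
$$\min_\theta\big|D\phi(z)-\mathbf P(G(z),T(z),\theta)\big|\le\epsilon\quad\text{for all }z.$$

*Proof.* We prove the statement with $P_t$ in place of $\mathbf P$, by induction on $t$. For $t=0$, take the identity.

Let $\phi'$ work for $t-1$ with tolerance $\epsilon'\le\epsilon/2$. Choose a smooth $\tilde a$, supported in $\operatorname{supp}T$, with $|\tilde a-a_t|\le\epsilon'$. Set
$$w(z,\theta_t)=W_t\big((\phi'^*G)(z),\tilde a(z),\theta_t\big).$$
Lemma A.1 gives $\overline w=0$ and $1+k_t\cdot w>0$.

On $\operatorname{supp}T$, the matrix $\phi'^*G$ is uniformly close to $P_{t-1}^\top GP_{t-1}$, evaluated at the phases supplied by the induction hypothesis. The latter matrices lie in a compact subset of $\mathcal P$ independent of $\epsilon'$. By uniform continuity, for small $\epsilon'$,
$$\big|D\phi'(z)\big(I+w(z,\theta_t)k_t^\top\big)-P_t\big|\le\epsilon/2\qquad\text{for every }\theta_t.$$
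This also holds off $\operatorname{supp}T$, where $w=0$ and $P_t=I$.

Apply Lemma A.2 to $w$ and the densities $\phi'^*p$, and put $\phi=\phi'\circ\phi_\lambda$. The additional errors occur on a fixed compact set, where $\varrho$ is bounded below. They tend to zero as $\lambda\to\infty$. ∎

### Step 4 (Passing to the limit)

We may assume $\eta\le1/2$. Exhaust $\mathcal Z$ by compact sets with $K_1=K$ and $K_r\subset\operatorname{int}K_{r+1}$. Put $K_0=K_{-1}=\emptyset$.

- If $\xi=0$, let $Z_r=K_r$ and $\epsilon_r=2^{-r-3}$.
- If $\xi>0$, let $Z_r=K_r\setminus K_{r-1}$ and $\epsilon_r=2^{-r-3}\sin\xi$.

Choose continuous compactly supported $\chi_r:\mathcal Z\to[0,1]$ equal to $1$ on $Z_r$. If $\xi>0$, also require $\operatorname{supp}\chi_r\cap K_{r-2}=\emptyset$.

*The iteration.* Start from $\Phi_0=\mathrm{id}$ and $G_0=Dg^\top Dg$. Given $\Phi_{r-1}$, put $G_{r-1}=\Phi_{r-1}^*G_0$ and $T_r=-\chi_rB(G_{r-1})$. Let $\mathcal G_r\subset\mathcal P$ be a compact neighborhood of the set of all matrices
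$$G^\circ=\mathbf P^\top G_{r-1}(z)\mathbf P,\qquad\mathbf P=\mathbf P(G_{r-1}(z),T_r(z),\theta),\quad z\in K_r,\ \theta\in\mathbb T^J.$$
By (7) and uniform continuity, there is $\tau_r>0$ with the following property. Whenever $G\in\mathcal G_r$ and $|T|\le\tau_r$, every matrix $P=\mathbf P(G,T,\theta)$ satisfies
$$|P-I|\le\epsilon_r,\qquad|\kappa(P^\top GP)-\kappa(G)|\le\epsilon_r.\tag{8}$$

With $\tau_r$ fixed, apply Lemma A.3 to $G_{r-1}$, $\Phi_{r-1}^*p$ and $T_r$. Call the result $\phi_r$, and set $\Phi_r=\Phi_{r-1}\circ\phi_r$. Choose the tolerance so small that at each $z\in K_r$, for the phase supplied by the lemma,
$$G_r\in\mathcal G_r,\qquad|B(G_r)-B(G^\circ)|\le\tau_r,\qquad|\kappa(G_r)-\kappa(G^\circ)|\le\epsilon_r,\qquad\big|(D\Phi_{r-1})^{-1}D\Phi_r-\mathbf P\big|\le\epsilon_r.\tag{9}$$
The map $\Phi_{r-1}$ is smooth and globally Lipschitz, so we may also require
$$|\Phi_r-\Phi_{r-1}|\le2^{-r}\eta\varrho\ \text{ on }\mathcal Z,\qquad\|\Phi_r-\Phi_{r-1}\|_{C^r(K_{r-2})}\le2^{-r}\ \text{ if }\xi>0.\tag{10}$$

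*Convergence.* On $Z_r$, identity (7) gives $B(G^\circ)=0$. Thus $|B(G_r)|\le\tau_r$ and $\kappa(G_r)\le\epsilon_r$ there. On $K_r\setminus Z_r$ we have $\chi_{r+1}=0$. Hence $|T_{r+1}|\le\tau_r$ throughout $K_r$.

Combining (8) at stage $r$ with (9) at stage $r+1$ gives, on $K_r$,
$$\big|(D\Phi_r)^{-1}D\Phi_{r+1}-I\big|\le2\epsilon_r,\qquad|\kappa(G_{r+1})-\kappa(G_r)|\le2\epsilon_r.\tag{11}$$
Since $\sum_r2\epsilon_r\le1/4$, the matrices $D\Phi_r$ converge locally uniformly to invertible matrices. By (10), $\Phi_r$ converges in $C^1_{\rm loc}$ to a local diffeomorphism $\Phi$ with $|\Phi-\mathrm{id}|\le\eta\varrho$. The limit is smooth if $\xi>0$. This proves (a).

*The angle.* On $Z_r$, summing (11) gives $\kappa(\Phi^*G_0)\le5\epsilon_r$. If $\xi>0$, the sets $Z_r$ cover $\mathcal Z$ and $5\epsilon_r\le\sin\xi$. If $\xi=0$, each point lies in $Z_r$ for all large $r$, so $\kappa(\Phi^*G_0)=0$. This proves (b).

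*Bijectivity.* The bound $|\Phi-\mathrm{id}|\le\varrho/2$ shows that $\Phi$ maps $\mathcal Z$ into itself and that $\varrho\circ\Phi\le\frac32\varrho$. Hence preimages of compact sets are compact. The image is therefore both open and closed, so $\Phi$ is onto.

Let $y=\Phi(z)$. The inverse function theorem and $C^1_{\rm loc}$ convergence give points $z_r\to z$ with $\Phi_r(z_r)=y$ for large $r$. Thus $z=\lim_r\Phi_r^{-1}(y)$. This proves that $\Phi$ is injective and that $\Phi_r^{-1}\to\Phi^{-1}$ pointwise.

*Matching.* The content block of $\Phi_r^{-1}(z^{(n)})$ has law $p_c$ for every $r$. The same holds for its pointwise limit, which proves (c).

*The derivative bound.* On $K$, we may take $D\Phi_1$ as close as we wish to the set
$$\big\{\mathbf P\big(G_0(z),-B(G_0(z)),\theta\big):\ z\in K,\ \theta\in\mathbb T^J\big\}.$$
This is a compact set of invertible matrices depending only on $g$ and $K$. By (11), $|(D\Phi_1)^{-1}D\Phi-I|\le e^{1/4}-1<1/2$ on $K$. The last assertion of the theorem follows. ∎

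## Appendix B. Proof of Theorem 3.5

### Step 1 (An equation for the learned style)

First note that $\kappa(G^{-1})=\kappa(G)$. Indeed, $\kappa$ is invariant under block-diagonal changes of basis. Such a change reduces $G$ to a direct sum of an identity matrix and blocks $\begin{pmatrix}1&b\\b&1\end{pmatrix}$. Inversion only changes the sign of the correlation in each block.

Let $H=(Dg^\top Dg)^{-1}$ and $w=u-c$. The inverse Gram matrix of $\widehat g$ at $F(z)$ is $DF\,H\,DF^\top$. Both generators are $\xi$-CSDI, so on $Q^+$,
$$|H_{CS}|\le C\xi,\qquad|Du\,H\,Dv^\top|\le C\xi.$$
Substituting $Du=(I\ \ 0)+Dw$ gives
$$(D_cv)^\top=-H_{CC}^{-1}\,Dw\,H\,Dv^\top+\mathcal E,\qquad|\mathcal E|\le C\xi.\tag{12}$$

Put $\alpha=\min(\beta-1,1)$. Each entry of the main term in (12) is a finite sum of products $f\,\partial w_i$. Here $\partial$ is a coordinate derivative, and $f$ is bounded and $\alpha$-Hölder with constant at most $C$. The interpolation inequality on a cube gives
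$$\|Dw\|_\infty\le C\|w\|_\infty^{1-1/\beta}\|w\|_{C^\beta}^{1/\beta}\le C\eta^{1-1/\beta}.$$

### Step 2 (Upper bound)

Fix a smooth kernel $\rho$ supported in the ball of radius $1/2$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Write $\rho_h=h^{-m}\rho(\cdot/h)$.

For $h,\ell\in(0,1]$, let $f_\ell=\rho_\ell*f$. Within distance $1/2$ of $Q$, we have $|f-f_\ell|\le C\ell^\alpha$ and $|Df_\ell|\le C\ell^{\alpha-1}$. Integration by parts gives, on $Q$,
$$\rho_h*(f\,\partial w_i)=\rho_h*\big((f-f_\ell)\,\partial w_i\big)+(\partial\rho_h)*(f_\ell w_i)-\rho_h*(w_i\,\partial f_\ell).$$
Together with (12), this yields
$$|D_c(\rho_h*v)|\le C\big(\xi+\ell^\alpha\eta^{1-1/\beta}+\eta/h+\eta\ell^{\alpha-1}\big).$$

Taylor's theorem gives $|v-\rho_h*v|\le Ch^\beta$ on $Q$. Integrating along the segment from $(c,s)$ to $(c',s)$, we obtain
$$\operatorname{Leak}(v)\le C\big(\xi+\ell^\alpha\eta^{1-1/\beta}+\eta\ell^{\alpha-1}+\eta/h+h^\beta\big).$$

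Choose $\ell=\eta^{1/\beta}$ and $h=\eta^{1/(\beta+1)}$. Both terms containing $\ell$ equal $\eta^{\min(2-2/\beta,\,1)}$. Both terms containing $h$ equal $\eta^{\beta/(\beta+1)}$. This proves (a).

### Step 3 (Lower bound)

We give three solutions satisfying (3). Their style errors are at least constant multiples of $\eta^{2-2/\beta}$, $\eta^{\beta/(\beta+1)}$ and $\xi$, respectively. Taking the largest proves (b).

Below, $\epsilon\in(0,1/2]$ is a small constant depending on $\beta$ and $M$. We choose $\eta_0$ so that the frequencies $\lambda$ exceed $\max(\Omega,4\pi)$. We also use that a smooth periodic profile, evaluated at frequency $\lambda\ge1$, has $C^\beta$ norm at most $C\lambda^\beta$.

*Resonance.* In Example 3.1, take $\lambda=\eta^{-1/\beta}$ and $a=\epsilon\lambda^{1-\beta}$. Then $a^2/4\le\tau\le a^2$. By (2), the content error is at most $a/(2\lambda)\le\eta$, and
$$\|F-\mathrm{id}\|_{C^\beta(Q^+)}\le C(a\lambda^{\beta-1}+a^2)\le C'\epsilon\le M.$$
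Compare two points of $Q$ that differ only in $c_1$, by a multiple of $2\pi/\lambda$ lying in $[1/2,1]$. The periodic term in (2) cancels, so
$$\operatorname{Leak}(v)\ge\tau/2\ge\tfrac18\epsilon^2\eta^{2-2/\beta}.$$

*Tilting.* Let $\Theta(t,\theta)$ be the time-$t$ flow of $\dot\theta=\sin\theta$. Differentiating $\Theta(t+t',\theta)=\Theta(t,\Theta(t',\theta))$ at $t'=0$ gives
$$\partial_t\Theta=\sin\theta\;\partial_\theta\Theta.$$
Take $\lambda=\eta^{-1/(\beta+1)}$ and $b=\epsilon\eta$. Set
$$u_1=c_1+b\cos\lambda s_1,\qquad v_1=\lambda^{-1}\Theta(b\lambda^2c_1,\ \lambda s_1),$$
and leave the other coordinates unchanged. Then
$$\nabla u_1\cdot\nabla v_1=b\lambda\big(\partial_t\Theta-\sin(\lambda s_1)\,\partial_\theta\Theta\big)=0.$$

The map $(c_1,s_1)\mapsto(c_1,v_1)$ is an analytic diffeomorphism of $\mathbb R^2$. Along each level curve of $v_1$, we have $du_1/dc_1=1+b^2\lambda^2\sin^2\lambda s_1\ge1$. So $F$ is an analytic diffeomorphism of $\mathbb R^m$. The learned content depends only on $c$ and $\lambda s_1\bmod2\pi$, so (1) gives exact matching. Thus $F$ is a $0$-solution with content error at most $\eta$.

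Write $\Theta(t,\theta)=\theta+t\,\Psi(t,\theta)$. The function $\Psi$ is smooth and periodic in $\theta$, and $\Psi(0,\theta)=\sin\theta$. Hence
$$v_1-s_1=\epsilon\lambda^{-\beta}\,c_1\,\Psi(\epsilon\lambda^{1-\beta}c_1,\ \lambda s_1).$$
It follows that $\|F-\mathrm{id}\|_{C^\beta(Q^+)}\le C\epsilon\le M$. Comparing $c_1=0$ and $c_1=1$ at $s_1=\pi/(2\lambda)$ gives, for small $\epsilon$,
$$\operatorname{Leak}(v)\ge\tfrac12\epsilon\lambda^{-\beta}=\tfrac12\epsilon\,\eta^{\beta/(\beta+1)}.$$

*Shearing.* Let $u=c$ and $v_1=s_1+\epsilon\xi c_1$, with the other style coordinates unchanged. Matching and (3) hold. The value of $\kappa$ is $\epsilon\xi/\sqrt{1+\epsilon^2\xi^2}\le\sin\xi$, and $\operatorname{Leak}(v)=\epsilon\xi$. ∎
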